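# Gaussian approximation over all bands and the law of the uniform error in kernel density estimation for mixing random fields on a Riemannian manifold

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the kernel density estimator of a stationary, polynomially α-mixing random field with values in a compact Riemannian manifold. We approximate the probability that the estimator stays between two arbitrary functions by a Gaussian probability that depends only on the marginal density. The approximation is uniform over all pairs of functions, and its bandwidth condition is necessary, logarithmic factor included. We deduce the exact constant and an explicit asymptotic distribution for the uniform error, bias included. These results replace the rate bound of Nefzi, Khardani and Yao, under weaker mixing and bandwidth conditions.

**Keywords:** Kernel density estimator, Riemannian manifolds, Random fields, Mixing condition, Gaussian approximation, Uniform error.

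## 1. Introduction

Kernel density estimators are often assessed by their uniform error. A convergence rate gives the order of this error, but simultaneous inference requires its distribution. For directions or orientations recorded over a spatial grid, that distribution has to be found in the presence of both curvature and dependence.

For independent Euclidean data, Bickel and Rosenblatt (1973) and Rosenblatt (1976) obtained the Gumbel limit of the standardized maximal deviation. Giné and Guillou (2002) gave the exact constant in the uniform rate, and Chernozhukov et al. (2014) gave Gaussian approximations of suprema. For time series, Neumann (1998) coupled the estimator with its independent version under exponential β-mixing, and Liu and Wu (2010) proved Gumbel limits for causal processes. High-dimensional central limit theorems are available for α-mixing sequences (Chang et al. (2024)) and β-mixing fields (Kurisu et al. (2024)). For kernel estimators of α-mixing fields, Tran (1990) and El Machkouri (2011) proved pointwise normality, and Carbon et al. (1997) proved uniform rates.

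On manifolds, the estimator of Pelletier (2005) has been studied for independent data by Henry and Rodriguez (2009) and, for pointwise inference, by Lee et al. (2027). The closest work to ours is Nefzi et al. (2025). They consider a field on an $N$-dimensional lattice, with values in a $d$-dimensional manifold and mixing rate $t^{-\theta}$. The uniform version of their Theorem 3.2, their Corollary 3.2, assumes that the sample size $\widehat{\mathbf n}$ and bandwidth $h$ satisfy

$$\theta>(d+2)N,\qquad \frac{\widehat{\mathbf n}}{\log\widehat{\mathbf n}}\;h^{d\frac{\theta+(d+2)N}{\theta-(d+2)N}}\to\infty. \tag{1.1}$$

Its proof bounds the uniform error by $O(h^2)+O_p\big(\sqrt{\log\widehat{\mathbf n}/(\widehat{\mathbf n}h^d)}\big)$.

We replace (1.1) by

$$\theta>2N,\qquad \widehat{\mathbf n}\,\big(h^d\log(1/h)\big)^{\frac{\theta+N}{\theta-N}}\to\infty, \tag{1.2}$$

with a smoother kernel when $\theta\le(d-1)N$. Under (1.2), the estimator lies in any band with asymptotically the same probability as for independent data. The boundaries of the band are arbitrary, so weights, subregions and bias are covered together. We then compute the law of the uniform error, including at the optimal bandwidth, and show that the bandwidth condition in (1.2) cannot be weakened.

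Section 2 sets out the notation and assumptions. The results are stated in Section 3 and proved in Section 4.

## 2. Technical background

### 2.1 Notation for the manifold

Let $\mathcal M$ be a smooth, compact, connected Riemannian manifold without boundary, of dimension $d\ge1$. We write $d_g$ for its distance, $\nu_g$ for its volume measure and $\Delta$ for the trace of the Hessian. For $z$ near $x$, $\vartheta_x(z)$ is the Jacobian of $\exp_x$ at $\exp_x^{-1}z$. It is smooth near the diagonal and equals $1+O(d_g(x,z)^2)$.

### 2.2 The estimator and its Gaussian counterpart

Let $(X_{\mathbf i})_{\mathbf i\in\mathbb Z^N}$ be a stationary $\mathcal M$-valued field with marginal density $f$. It is observed on $\mathcal I_{\mathbf n}=\prod_{l=1}^N\{1,\dots,n_l\}$, which has $\widehat{\mathbf n}$ sites. By $\mathbf n\to\infty$ we mean that all $n_l\to\infty$ with bounded ratios. For $h=h_{\mathbf n}$ smaller than $1/3$ and than half the injectivity radius, put

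$$y(x,z)=\frac{K(d_g(x,z)/h)}{\vartheta_x(z)},\qquad \widehat f_{\mathbf n}(x)=\frac1{\widehat{\mathbf n}h^d}\sum_{\mathbf i\in\mathcal I_{\mathbf n}}y(x,X_{\mathbf i}),\qquad S=\sqrt{\widehat{\mathbf n}h^d}\,\big(\widehat f_{\mathbf n}-\mathbb E\widehat f_{\mathbf n}\big).$$

Let $G$ be the continuous centred Gaussian field on $\mathcal M$ with covariance $h^{-d}\operatorname{Cov}(y(x,X_{\mathbf 0}),y(x',X_{\mathbf 0}))$. This is the covariance that $S$ would have for independent data.

With integrals over $\mathbb R^d$, set

$$R_K=\int K(\|u\|)^2du,\quad m_K=\frac1{2d}\int\|u\|^2K(\|u\|)\,du,\quad c_K=\frac1{(2\pi)^{(d+1)/2}}\Big(\frac{\int K'(\|u\|)^2du}{dR_K}\Big)^{d/2}.$$

Let $H(u)=u^{d-1}e^{-u^2/2}$ for $u\ge d$ and $H(u)=H(d)$ for $u<d$. Finally, let

$$\varepsilon_{\mathbf n}=\widehat{\mathbf n}\,\big(\widehat{\mathbf n}h^d\log(1/h)\big)^{-\frac{\theta+N}{2N}}.$$

### 2.3 Assumptions

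**Assumption H1 (Mixing).** For some $\theta>2N$ and all disjoint finite $E,E'\subset\mathbb Z^N$,
$$\alpha\big(\sigma(X_{\mathbf i},\mathbf i\in E),\sigma(X_{\mathbf i},\mathbf i\in E')\big)\le C\min(|E|,|E'|)\operatorname{dist}(E,E')^{-\theta},$$
where $\alpha(\mathcal F,\mathcal G)=\sup_{A\in\mathcal F,B\in\mathcal G}|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$.

**Assumption H2 (Kernel).** $K\ge0$ vanishes on $[1,\infty)$ and $\int K(\|u\|)du=1$. For some integer $k\ge1$ with $k(\theta+N)>dN$, the map $u\mapsto K(\|u\|)$ has Lipschitz derivatives of order $k-1$.

**Assumption H3 (Densities).** $f$ is $C^2$, and the pairs $(X_{\mathbf i},X_{\mathbf j})$, $\mathbf i\ne\mathbf j$, have uniformly bounded densities.

**Assumption H4 (Bandwidth).** $h\to0$ and $\varepsilon_{\mathbf n}\to0$.

**Comments on the assumptions**

1. H1 and H3 are the mixing and density conditions of Nefzi et al. (2025). The bound on pair densities is their H6, which enters their rates through the variance.
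2. Every Lipschitz kernel is allowed when $\theta>(d-1)N$. This covers $d\le3$ and the whole range (1.1). Smooth kernels are allowed for all $d$ and all $\theta>2N$.
3. The condition $\varepsilon_{\mathbf n}\to0$ is the bandwidth condition in (1.2), and it follows from (1.1). For $h\asymp(\log\widehat{\mathbf n}/\widehat{\mathbf n})^{1/(d+4)}$ it reads $\theta\ge(d+2)N/2$, whereas (1.1) reads $\theta>(d+2)^2N/2$. On a surface, the overall requirement drops from $\theta>8N$ to $\theta>2N$.

## 3. Results

The main result is a non-asymptotic approximation over all bands.

**Theorem 3.1.** *Assume H1 to H3. Let $f_0>0$ and $D=\{f\ge f_0\}$. There are $c,C>0$, independent of $\mathbf n$ and $h$, such that*
$$\sup_{g_1,g_2:\,D\to[-\infty,\infty]}\big|\mathbb P(g_1\le S\le g_2\text{ on }D)-\mathbb P(g_1\le G\le g_2\text{ on }D)\big|\le C\,(h^c+\varepsilon_{\mathbf n}). \tag{3.1}$$

No regularity is required of $g_1,g_2$. An independent sample from $f$ also satisfies H1 and H3, so the same bound compares the dependent and independent estimators. The next theorem describes the uniform error.

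**Theorem 3.2.** *Assume H1 to H4.*

*(i) Whether or not $f$ has zeros,*
$$\sup_{\mathcal M}|\widehat f_{\mathbf n}-f|=(1+o_p(1))\max_{x\in\mathcal M}\Bigg\{m_Kh^2|\Delta f(x)|+\sqrt{\frac{2dR_Kf(x)\log(1/h)}{\widehat{\mathbf n}h^d}}\Bigg\}. \tag{3.2}$$

*(ii) If $f$ is positive and $C^3$, and $\widehat{\mathbf n}h^{d+4}=O(\log(1/h))$, then, uniformly in $t\ge0$,*
$$\mathbb P\Big(\sup_{\mathcal M}|\widehat f_{\mathbf n}-f|\le t\Big)=\exp\Bigg\{-\frac{c_K}{h^d}\sum_{\pm}\int_{\mathcal M}H\Bigg(\sqrt{\frac{\widehat{\mathbf n}h^d}{R_Kf}}\,\big(t\pm m_Kh^2\Delta f\big)\Bigg)d\nu_g\Bigg\}+o(1). \tag{3.3}$$

Bands of constant standardized width give a limit of Bickel–Rosenblatt type.

**Corollary 3.1.** *Assume H1 to H4 and $f>0$. Put $u_h=\sqrt{2d\log(1/h)}$. For every real $z$,*
$$\mathbb P\Bigg(\sup_{\mathcal M}\frac{|S|}{\sqrt{R_Kf}}\le u_h+\frac{z+\log\big(c_K\nu_g(\mathcal M)u_h^{d-1}\big)}{u_h}\Bigg)\to\exp(-2e^{-z}).$$

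The bandwidth condition is necessary for these conclusions to hold for all fields satisfying the assumptions.

**Theorem 3.3.** *Let $\theta>2N$ and let $K$ satisfy H2. Suppose that, along a sequence $\mathbf n\to\infty$, we have $h\to0$, $\widehat{\mathbf n}h^d/\log(1/h)\to\infty$ and $\limsup\varepsilon_{\mathbf n}>0$. For every $B>0$ there is a stationary field with constant density, satisfying H1 and H3, such that*
$$\limsup\mathbb P\Bigg(\sup_{\mathcal M}|\widehat f_{\mathbf n}-f|>B\sqrt{\frac{\log(1/h)}{\widehat{\mathbf n}h^d}}\Bigg)\ge\frac1e.$$
*For large $B$, both (3.2) and the Gumbel limit fail for this field, and the left side of (3.1) with $D=\mathcal M$ does not tend to zero.*

We do not claim that the exponent $c$, the restriction $\theta>2N$ or the smoothness in H2 is optimal.

## 4. Proofs

Write $n=\widehat{\mathbf n}$, $a=\theta/N>2$, $v=h^d$, $\ell=\log(1/h)$ and $\sigma=\sqrt{nv}$, so that $\varepsilon_{\mathbf n}=n(\sigma\sqrt\ell)^{-a-1}$. The constants $c,C$ may change from line to line, and $|\mathbf i|$ is the maximum norm.

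Except in the proof of Theorem 3.3, we may assume that $h$ is small and $\varepsilon_{\mathbf n}\le1$. Then $\sigma^{a-1}\ge v^{-1}\ell^{-(a+1)/2}$. Hence, for some $c_0=c_0(a,d)>0$,

$$1\le L_0:=(n/\sigma)^{1/a}\le\sigma\ell,\qquad \sigma^{-1}+v^{1-2/a}\le h^{3c_0}. \tag{4.1}$$

Fix $\eta=c_0\min(1,a-2)/40$. By *cells* we mean the Voronoi cells of a maximal $ch$-separated set. They partition $\mathcal M$ and have volume of order $v$. A ball of radius $Ch$ meets a bounded number of them.

We use five known facts.

**(F1)** (Dehling and Philipp (1982).) If $U,U'$ are random vectors of a Hilbert space with norms at most $1$, then $|\mathbb E\langle U,U'\rangle-\langle\mathbb EU,\mathbb EU'\rangle|\le C\alpha(\sigma(U),\sigma(U'))$, with $C$ universal.

**(F2)** (Nazarov's inequality; Chernozhukov et al. (2017).) If $\zeta$ is a centred Gaussian vector in $\mathbb R^p$ with variances at least $s^2$, then $\mathbb P(\zeta\le u+\delta)-\mathbb P(\zeta\le u)\le C_s\delta\sqrt{\log 2p}$ for all $u\in\mathbb R^p$ and $\delta>0$. Inequalities between vectors are coordinatewise.

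**(F3)** (Dudley's and Borell's inequalities; Adler and Taylor (2007).) Let $\zeta$ be a continuous centred Gaussian field on a fixed cube, with $\|\zeta(t)\|_{L^2}\le s$ and $\|\zeta(t)-\zeta(t')\|_{L^2}\le A\|t-t'\|$. Then $\mathbb P\big(\sup|\zeta|>Cs\sqrt{\log(2+A/s)}+z\big)\le2e^{-z^2/(2s^2)}$ for $z>0$.

**(F4)** (Slepian's inequality; same reference.) A centred Gaussian vector with nonpositive off-diagonal covariances satisfies $\mathbb P(\zeta\le u)\le\prod_x\mathbb P(\zeta_x\le u_x)$.

**(F5)** (Piterbarg (1996), Section 7.) Let $\zeta$ be a continuous centred stationary Gaussian field on $\mathbb R^d$. Suppose that its covariance is $1-\varsigma\|t\|^2/2+o(\|t\|^2)$ at $0$, with $\varsigma>0$, and is less than $1$ elsewhere. For a fixed cube $Q$, as $u\to\infty$, $\mathbb P(\sup_Q\zeta>u)\sim|Q|\,\varsigma^{d/2}(2\pi)^{-(d+1)/2}H(u)$.

A finite family $(y_x)_{x\in\mathcal X}$ of measurable functions on $\mathcal M$ is called *$\rho$-admissible* if $|y_x|\le C$, each $y_x$ vanishes outside a ball $B_x$ of a common radius $Ch$, and no point lies in more than $\rho$ of the $B_x$. Comparing volumes gives $|\mathcal X|\le C\rho/v$.

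For such a family, set $Z_{\mathbf i,x}=(y_x(X_{\mathbf i})-\mathbb Ey_x(X_{\mathbf i}))/\sigma$. Let the $Y_{\mathbf i}$ be independent centred Gaussian vectors, independent of the field, with the covariance matrix $\Sigma$ of $Z_{\mathbf i}$. Put $S_x=\sum_{\mathbf i}Z_{\mathbf i,x}$ and $G_x=\sum_{\mathbf i}Y_{\mathbf i,x}$. We have $\|Z_{\mathbf i}\|_2\le C\sqrt\rho/\sigma$ and $|\Sigma_{xx'}|\le Cv/\sigma^2$. By H1 and H3,

$$\sum_{\mathbf j\ne\mathbf i}\max_{x,x'}|\mathbb EZ_{\mathbf i,x}Z_{\mathbf j,x'}|\le\frac C{\sigma^2}\sum_{\mathbf j\ne\mathbf 0}\min(v^2,|\mathbf j|^{-\theta})\le\frac{Cv^{1-2/a}}n. \tag{4.2}$$

In particular $\operatorname{Var}S(x)\le C$, whatever the value of $\varepsilon_{\mathbf n}$.

The first lemma bounds the size of clusters. Its tail has the order of the polynomial term in the Fuk–Nagaev inequality of Rio (2017), but taking the maximum over cells costs nothing.

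**Lemma 4.1.** *Let $b$ be a set of sites with $|b|v\le1$. For a cell $V$, let $N_V=\#\{\mathbf i\in b:X_{\mathbf i}\in V\}$. Then $\mathbb P(\max_VN_V>t)\le C|b|t^{-a-1}$ for all $t>0$.*

**Proof.** Let $m(t)=\#\{V:N_V>t\}$ and $e(t)=\mathbb E\sqrt{m(t)}\le|b|$. For $t\ge2$, let $r$ be the largest integer with $(2r+1)^N\le t/2$. Let $\mathcal A_{\mathbf i}$ be the set of cells that contain more than $t/2$ of the $X_{\mathbf j}$ with $\mathbf j\in b$ and $|\mathbf j-\mathbf i|>r$. It includes every cell with $N_V>t$, and $|\mathcal A_{\mathbf i}|\le m(t/2)$. Therefore, with $0/0=0$,
$$\frac{t\,m(t)}{\sqrt{m(t/2)}}\le\sum_{\mathbf i\in b}\sum_V\mathbf 1\{X_{\mathbf i}\in V\}\frac{\mathbf 1\{V\in\mathcal A_{\mathbf i}\}}{\sqrt{|\mathcal A_{\mathbf i}|}}.$$
Each inner sum is the scalar product of two vectors of norm at most $1$, which depend on sets of sites at distance at least $ct^{1/N}$. By (F1), the right side has expectation at most $C|b|(v\,e(t/2)+t^{-a})$.

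Now use $\sqrt{m(t)}\le\delta\sqrt{m(t/2)}+\delta^{-1}m(t)/\sqrt{m(t/2)}$ with $\delta=2^{-a-3}$. This gives
$$e(t)\le(2^{-a-3}+C/t)\,e(t/2)+C|b|t^{-a-1}.$$
For $t$ above a constant $t_0$, it follows that $t^{a+1}e(t)\le\frac12(t/2)^{a+1}e(t/2)+C|b|$. For $t\le t_0$ we have $t^{a+1}e(t)\le C|b|$ directly, and iteration extends this bound to all $t$. Finally, $\mathbb P(\max_VN_V>t)\le e(t)$. ∎

The second lemma uses the Slepian–Stein interpolation (Röllin (2013), Chernozhukov et al. (2013)), with neighbourhoods of sites removed as in Bolthausen (1982). To handle clusters, we truncate block sums inside the test function.

Fix a smooth $F:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Fix also a smooth odd $T$ with bounded derivatives, such that $T(s)=s$ on $[-1,1]$ and $|T(s)|\le\min(|s|,2)$.

Given $\lambda\ge1$, let $r=\lceil(\lambda L_0)^{1/N}\rceil$ and $L=r^N$. By (4.1),

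$$nL^{-a}/\sigma\le\lambda^{-a},\qquad L/\sigma\le C\lambda\ell,\qquad L^2v/\sigma\le C\lambda^2h^{3c_0}. \tag{4.3}$$

Cut $\mathcal I_{\mathbf n}$ into *blocks* $b$ by a grid of cubes of side $r$. For $\tau>0$ and functions $\psi_x$, define
$$s_x(w)=\sum_b\tau\,T\Big(\tau^{-1}\sum_{\mathbf i\in b}w_{\mathbf i,x}\Big),\qquad \Phi(w)=F\Big(\sum_x\psi_x(s_x(w))\Big).$$

**Lemma 4.2.** *Let the family be $\rho$-admissible, $\beta\ge1/\tau$ and $A\ge1$. Suppose that the $\psi_x$ are smooth and positive, that $|\psi_x^{(m)}|\le\beta^m\psi_x$ for $m\le3$, and that*
$$1\wedge\psi_x(s)\le A\,(1\wedge\psi_x(s'))\quad\text{whenever }|s-s'|\le2\cdot7^N\tau. \tag{4.4}$$
*Then*
$$|\mathbb E\Phi(Z)-\mathbb E\Phi(Y)|\le C\Big[\beta\sqrt\rho\,\lambda^{-a}+\beta^2\big(\rho\ell\lambda^{1-a}+h^{3c_0}\big)+A^6\beta^3\lambda^2\big(h^{3c_0}+\ell^2\lambda^{-a}\big)\Big]. \tag{4.5}$$

**Proof.** Let $W=\sqrt t\,Z+\sqrt{1-t}\,Y$. Gaussian integration by parts gives
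$$\frac d{dt}\mathbb E\Phi(W)=\frac12\sum_{\mathbf i}\mathbb E\Big[t^{-1/2}\langle\nabla_{\mathbf i}\Phi(W),Z_{\mathbf i}\rangle-\langle\nabla^2_{\mathbf{ii}}\Phi(W),\Sigma\rangle\Big]. \tag{4.6}$$
Abbreviate $\psi_x(s_x(w))$ to $\psi_x$. For $m\le3$, the chain rule gives
$$|\partial_{\mathbf i_1,x_1}\cdots\partial_{\mathbf i_m,x_m}\Phi|\le C\beta^m\,\mathbf 1\Big\{\sum_x\psi_x\le2\Big\}\sum_{\mathcal P}\prod_{P\in\mathcal P}\psi_{x_P}. \tag{4.7}$$
Here $\mathcal P$ runs over the partitions of $\{1,\dots,m\}$ such that $x_l$ takes a single value $x_P$ on each part $P$. The sum of (4.7) over $x_1,\dots,x_m$ is at most $C\beta^m$.

*A bound on third derivatives that depends only on distant sites.* Fix $\mathbf i$ and let $U_q=\{\mathbf j\in\mathcal I_{\mathbf n}:|\mathbf j-\mathbf i|\le qr\}$. At most $7^N$ blocks meet $U_3$. Let $s_x^\circ$ be $s_x(W)$ with these blocks omitted, and put $\pi_x=1\wedge\psi_x(s_x^\circ)$.

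Suppose that $w$ agrees with $W$ outside $U_2$ and that $\sum_x\psi_x\le2$ at $w$. Then (4.4) gives $\psi_x\le2A\pi_x$ and $\sum_x\pi_x\le2A$. So at every $w$ agreeing with $W$ outside $U_2$, the third derivatives are bounded by
$$\Gamma_{x_1x_2x_3}=CA^3\beta^3\,\mathbf 1\Big\{\sum_x\pi_x\le2A\Big\}\sum_{\mathcal P}\prod_{P\in\mathcal P}\pi_{x_P}.$$
The entries of $\Gamma$ sum to at most $CA^6\beta^3$. They depend only on $Y$ and on the field outside $U_3$.

*Expansion.* Let $W^q$ be $W$ with $Z_{\mathbf j}$ replaced by $0$ for $\mathbf j\in U_q$. By Taylor's formula, the bracket in (4.6) equals
$$t^{-1/2}\langle\nabla_{\mathbf i}\Phi(W^1),Z_{\mathbf i}\rangle+\sum_{\mathbf j\in U_1}\langle\nabla^2_{\mathbf{ij}}\Phi(W^2),Z_{\mathbf i}\otimes Z_{\mathbf j}\rangle-\langle\nabla^2_{\mathbf{ii}}\Phi(W^2),\Sigma\rangle+\mathcal R,$$
where, with absolute values taken entrywise,
$$|\mathcal R|\le\sum_{\mathbf j,\mathbf k\in U_2}\langle\Gamma,|Z_{\mathbf i}|\otimes|Z_{\mathbf j}|\otimes|Z_{\mathbf k}|\rangle+\sum_{\mathbf k\in U_2}\langle\Gamma,|\Sigma|\otimes|Z_{\mathbf k}|\rangle.$$

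We apply (F1) conditionally on $Y$. Each application separates at most three sites from sites at distance more than $r$, so the mixing coefficient is at most $CL^{-a}$.

The expectation of the first term is at most $Ct^{-1/2}\beta\sqrt\rho\,L^{-a}/\sigma$ in absolute value. In the second term, replacing each $Z_{\mathbf i}\otimes Z_{\mathbf j}$ by its expectation costs at most $C\beta^2\rho L^{1-a}/\sigma^2$ in total. The summand $\mathbf j=\mathbf i$ then cancels the third term. By (4.2), the other summands contribute at most $C\beta^2v^{1-2/a}/n$.

*Remainder.* Let $\xi_{\mathbf j}$ be the vector indexed by cells with entries $\mathbf 1\{X_{\mathbf j}\in V\}+v$. Then $\|\xi_{\mathbf j}\|_2\le C$ and $\sigma|Z_{\mathbf j,x}|\le C\sum_{V\cap B_x\ne\emptyset}\xi_{\mathbf j,V}$. Hence
$$\langle\Gamma,|Z_{\mathbf i}|\otimes|Z_{\mathbf j}|\otimes|Z_{\mathbf k}|\rangle\le\sigma^{-3}\langle\bar\Gamma,\xi_{\mathbf i}\otimes\xi_{\mathbf j}\otimes\xi_{\mathbf k}\rangle,$$
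where $\bar\Gamma\ge0$ is a function of $\Gamma$ whose entries sum to at most $CA^6\beta^3$.

By H3, the entries of $\mathbb E\,\xi_{\mathbf i}\otimes\xi_{\mathbf j}\otimes\xi_{\mathbf k}$ are at most $Cv$ if the three sites coincide, and at most $Cv^2$ otherwise. Apply (F1), and treat the terms containing $\Sigma$ in the same way, using $|\Sigma_{xx'}|\le Cv/\sigma^2$. We obtain
$$\mathbb E|\mathcal R|\le CA^6\beta^3\sigma^{-3}\big(v+L^2v^2+L^{2-a}\big).$$
Summing over $\mathbf i$, integrating over $t$, and using (4.1) and (4.3) gives (4.5). ∎

**Lemma 4.3.** *$\mathcal M$ can be covered by sets of diameter at most $Ch^{1+\eta/d}$, called tiles, such that a ball of radius $Ch$ meets at most $Ch^{-\eta}$ of them and the following holds. With probability at least $1-Ch^c$, the oscillation of $S$ on every tile is at most $h^c$. The same is true of $G$.*

**Proof.** By H2 we can fix $\kappa$ with $d/(a+1)<\kappa<k$. Let $J$ be the largest integer with $2^{(k+1)Jd}\le h^{-\eta}$, so that $J\asymp\ell$. We first show that, for $j\ge J$, every $C2^{jd}$-admissible family satisfies

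$$\mathbb P\big(\max_x|S_x|>2^{j\kappa}\big)\le C2^{-cj}. \tag{4.8}$$

Put $u=2^{j\kappa}$. Use Lemma 4.2 with $\beta=j^2/u$, $\tau=1/\beta$, $\lambda=u/j^4$, $\psi_x(s)=2e^{\beta(s-u)}$ and $A=\exp(2\cdot7^N)$. The bound (4.5) is at most $Cj^C(2^{jd}u^{-a-1}+u^{-1})\le C2^{-cj}$.

The block sums of $Z$ are bounded by $CL/\sigma\le C\lambda\ell\le\tau$. Hence $s_x(Z)=S_x$, and $\mathbb P(\max_xS_x>u)\le1-\mathbb E\Phi(Z)$. The block sums of $Y$ are independent and symmetric, $T$ is odd, and $|T(s)|\le|s|$. Thus $\mathbb Ee^{\beta s_x(Y)}\le\mathbb Ee^{\beta G_x}\le C$, and Markov's inequality gives $1-\mathbb E\Phi(Y)\le C|\mathcal X|e^{-j^2}\le C2^{-j}$. Repeating the argument for $(-y_x)$ proves (4.8).

Using a finite atlas, cover $\mathcal M$ by coordinate cubes of side $h$, so that a ball of radius $Ch$ meets a bounded number of them. Rescale each cube to $[0,1]^d$. The functions $y(\cdot,z)$ then have uniformly bounded $C^{k-1,1}$ norms.

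On each dyadic subcube of side $2^{-j}$, let $P_j$ be tensor Lagrange interpolation of degree $k-1$ in each variable, at interior nodes in fixed relative position. Then
$$\|y(\cdot,z)-P_jy(\cdot,z)\|_\infty\le C2^{-jk},\qquad P_{j+1}S-P_jS=P_{j+1}(S-P_jS).$$
As $x$ runs over all nodes of level $j+1$, the functions $z\mapsto2^{jk}(y(\cdot,z)-P_jy(\cdot,z))(x)$ form a $C2^{jd}$-admissible family. Apply (4.8) to these families for all $j\ge J$, and to the functions $y(x,\cdot)$ at the nodes of level $J$. With probability at least $1-Ch^c$, on every cube,
$$\|S-P_JS\|_\infty\le C2^{-J(k-\kappa)},\qquad\|P_JS\|_\infty\le C2^{J\kappa}.$$

Take as tiles the dyadic subcubes of level $(k+1)J$. By equivalence of norms on polynomials of bounded degree, $P_JS$ oscillates by at most $C2^{J\kappa-kJ}$ on a tile. This proves the claim for $S$.

For $G$ we have $\|G(x)-G(x')\|_{L^2}\le Cd_g(x,x')/h$. The claim follows from (F3), applied to the increments on each tile, and a union bound. ∎

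**Lemma 4.4.** *Fix $C_1>0$. Consider a $Ch^{-\eta}$-admissible family and real numbers $u_x$. Suppose that there are $\gamma_x\in[0,C_1\sqrt\ell]$ with $\sum_x\mathbb Ee^{\gamma_x(G_x-u_x)}\le Ch^{-2\eta}$. Then, with $\delta=h^{\eta/2}$ and $\omega=h^c+\varepsilon_{\mathbf n}$, the vectors $S=(S_x)$ and $G=(G_x)$ satisfy*
$$\mathbb P(G\le u-\delta)-C\omega\le\mathbb P(S\le u)\le\mathbb P(G\le u+\delta)+C\omega.$$

**Proof.** In Lemma 4.2 take
$$\lambda=h^{-c_0},\qquad\beta=h^{-\eta},\qquad A=3h^{-5\eta},\qquad\tau=\frac{\eta\sqrt\ell}{2\cdot7^NC_1}.$$
The bound (4.5) is at most $C\ell^2h^{-33\eta}(h^{c_0}+h^{(a-2)c_0})\le Ch^\eta$.

We first remove the truncation. If $L\le\sigma$, the block sums of $Z$ are bounded by $C\le\tau$. If $L>\sigma$, then $Lv\le L^2v/\sigma\le1$ by (4.3). In that case a block sum can exceed $\tau$ in absolute value only if some cell contains more than $c\sigma\sqrt\ell$ observations of the block. By Lemma 4.1, summed over blocks, this has probability at most $Cn(\sigma\sqrt\ell)^{-a-1}=C\varepsilon_{\mathbf n}$.

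A block sum of $Y$ has variance at most $C|b|/n$, and $L/n\le C\lambda\ell v/\sigma\le Ch^{c_0}$. By moments of order $2p$, the probability that one of them exceeds $\tau$ in absolute value is at most $C_p|\mathcal X|(L/n)^{p-1}$. This is at most $Ch$ for a large fixed $p$. Consequently,

$$\Big|\mathbb EF\Big(\sum_x\psi_x(S_x)\Big)-\mathbb EF\Big(\sum_x\psi_x(G_x)\Big)\Big|\le C\omega \tag{4.9}$$

for all $\psi_x$ satisfying the hypotheses of Lemma 4.2 with these parameters.

Let $\chi_x(s)=h^{4\eta}e^{\gamma_x(s-u_x)}$. A shift of $s$ by at most $2\cdot7^N\tau$ changes $\chi_x$ by a factor at most $h^{-\eta}$. By hypothesis, $\mathbb P(\sum_x\chi_x(G_x)>h^\eta)\le Ch^\eta$. Applying (4.9) to $\psi_x=h^{-\eta}\chi_x$ gives $\mathbb P(\sum_x\chi_x(S_x)\ge2h^\eta)\le C\omega$. So both sums are at most $1/2$ outside events of probability $C\omega$.

Now take $\psi^\pm_x(s)=\chi_x(s)+e^{\beta(s-u_x\pm\delta/2)}$. Since $\gamma_x\le\beta$, we have $1\wedge e^{\beta z}\le1\wedge e^{\gamma_xz}$ for all real $z$. Hence
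$$1\wedge\chi_x\le1\wedge\psi_x^\pm\le3h^{-4\eta}(1\wedge\chi_x),$$
and (4.4) holds. Also $|\mathcal X|e^{-\beta\delta/2}\le1/2$.

It follows that $F(\sum_x\psi_x^+(s_x))$ equals $1$ if $s\le u-\delta$ and $\sum_x\chi_x(s_x)\le1/2$, and vanishes unless $s\le u$. The same holds for $\psi^-$ with $u+\delta$ in place of $u$. Both inequalities now follow from (4.9). ∎

**Proof of Theorem 3.1.** In each tile that meets $D$, choose a point $x\in D$. The functions $\pm y(x,\cdot)$ form a $Ch^{-\eta}$-admissible family, which we index by $\mathcal X$. Since $\operatorname{Var}G(x)=R_Kf(x)+O(h)$, the variances $s_x^2$ of the $G_x$ lie in $[c,C]$. We claim that

$$\sup_{u\in\mathbb R^{\mathcal X}}|\mathbb P(S\le u)-\mathbb P(G\le u)|\le C\omega. \tag{4.10}$$

Put
$$\gamma_x=\min\{\max(u_x,0)/s_x^2,\;C_1\sqrt\ell\},\qquad q_x=e^{-\gamma_x^2s_x^2/2}.$$
Then $\mathbb Ee^{\gamma_x(G_x-u_x)}\le q_x\le1$. Choose $C_1$, independently of $u$, so large that the indices with $\gamma_x=C_1\sqrt\ell$ contribute at most $1$ to $\sum_xq_x$.

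If $\sum_xq_x\le h^{-2\eta}+1$, the bound follows from Lemma 4.4 and (F2).

Otherwise there is a set $\mathcal X'$ of indices with $\gamma_x<C_1\sqrt\ell$ such that $h^{-2\eta}\le\sum_{\mathcal X'}q_x\le h^{-2\eta}+1$. The first case applies to $\mathcal X'$. So both probabilities in (4.10) are at most $\mathbb P(G\le u\text{ on }\mathcal X')+C\omega$.

Each ball $B_x$ meets at most $Ch^{-\eta}$ others. Greedy colouring gives a subset $\mathcal X''\subset\mathcal X'$ with disjoint balls, a common sign, and $\sum_{\mathcal X''}q_x\ge ch^{-\eta}$. On $\mathcal X''$ the off-diagonal covariances are nonpositive, because $K\ge0$. Moreover $\mathbb P(G_x>u_x)\ge cq_x/\sqrt\ell$ there. By (F4),
$$\mathbb P(G\le u\text{ on }\mathcal X')\le\exp(-ch^{-\eta}/\sqrt\ell)\le Ch.$$
This proves (4.10).

Given $g_1,g_2$, assign to the two indices of a tile the thresholds $\inf g_2$ and $-\sup g_1$, taken over its intersection with $D$. Thresholds equal to $+\infty$ can be dropped, and a threshold equal to $-\infty$ makes both events in (3.1) empty. On the event of Lemma 4.3,
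$$\{S\le u-h^c\text{ on }\mathcal X\}\subset\{g_1\le S\le g_2\text{ on }D\}\subset\{S\le u+h^c\text{ on }\mathcal X\},$$
and likewise for $G$. Now (4.10) and (F2) give (3.1). ∎

To obtain (3.3) we evaluate the Gaussian probability by the classical method of nearly exhausting the domain with independent cubes (see Piterbarg (1996)). Suppose $f>0$. Let $\mathbb W$ be white noise on $(\mathcal M,\nu_g)$, and put
$$G^0(x)=(vR_Kf(x))^{-1/2}\int y(x,z)\sqrt{f(z)}\,\mathbb W(dz).$$
We can realize $G(x)$ as $v^{-1/2}\int(y(x,z)-\mathbb Ey(x,X_{\mathbf 0}))\sqrt{f(z)}\,\mathbb W(dz)$. Then $\sup|G/\sqrt{R_Kf}-G^0|=O_p(\sqrt v)$.

**Lemma 4.5.** *Let $h\to0$ and $\sup|\widetilde G-G^0|=o_p(\ell^{-1/2})$. Let $u_\pm$ be functions on $\mathcal M$ with Lipschitz constants $O(\sqrt\ell)$, and let $\mu=c_Kv^{-1}(H(u_+)+H(u_-))\,\nu_g$. Then*
$$\mathbb P(-u_-\le\widetilde G\le u_+\text{ on }\mathcal M)-e^{-\mu(\mathcal M)}\to0.$$

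**Proof.** Adding a constant to $u_\pm$ changes both terms monotonically and changes $\mu(\mathcal M)$ continuously. Passing to subsequences, it therefore suffices to treat the case where $\mu(\mathcal M)$ has a limit in $(0,\infty)$. By (F3), replacing $u_\pm$ by $u_\pm\wedge\sqrt{4d\ell}$ changes both terms by $o(1)$.

After this replacement, $\log H(u_\pm)$ is $C\ell$-Lipschitz. Hence $\mu$ has density at most $C\ell^d$, and $u_\pm\asymp\sqrt\ell$ uniformly. A change of $o(\ell^{-1/2})$ in $u_\pm$ multiplies $H(u_\pm)$ by $1+o(1)$. We may therefore replace $\widetilde G$ by $G^0$, and treat $u_\pm$ as constant on sets of diameter $O(h)$.

*One cube.* Fix $p\ge1$ and let $Q=\exp_x(h[-p,p]^d)$, in any orthonormal frame at $x$. A change of variables gives $G^0(\exp_x(ht))=\int g_h(t,s)\,\mathbb W'(ds)$, where $\mathbb W'$ is a Euclidean white noise. The function $g_h$ has bounded support, is uniformly Lipschitz in $t$, and equals $R_K^{-1/2}K(\|t-s\|)+O(h)$. By (F3), outside an event of probability $2e^{-c/h}$, this field is within $\sqrt h$ of
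$$\zeta(t)=R_K^{-1/2}\int K(\|t-s\|)\,\mathbb W'(ds).$$

Since $K(\|\cdot\|)$ is Lipschitz with compact support, $\zeta$ satisfies (F5) with $\varsigma=\int K'(\|s\|)^2ds/(dR_K)$. Its correlations are nonnegative. By (F3) applied to $\zeta(t)-\zeta(t')$, it crosses both boundaries with probability at most $2\exp\{-(u_++u_--C)^2/4\}$, which is $o(H(u_+)+H(u_-))$. Thus, uniformly in $x$ and in the frame,

$$\mathbb P(G^0\text{ leaves the band on }Q)=(1+o(1))\,\mu(Q). \tag{4.11}$$

*Packing.* Fix a small $\delta>0$ and $p\ge1/\delta$. Cover $\mathcal M$ by finitely many geodesic balls in whose normal coordinates the metric is within a factor $1+\delta$ of the Euclidean one, and make them disjoint. In each piece, place cubes $Q$ on a coordinate lattice of mesh $(1+C\delta)(2p+3)h$, using the orthonormalized coordinate frame. Discard those within distance $Cph$ of the boundary of a ball. The remaining cubes are more than $2h$ apart.

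Let $Q^-$ be the cube concentric with $Q$ with $p-2$ in place of $p$. The discarded zone has $\mu$-measure $O(h\ell^d)$, and each $Q^-$ fills a proportion at least $1-C\delta$ of its lattice cell. Hence $\mu(\mathcal M\setminus\bigcup Q^-)\le C\delta+o(1)$.

The restrictions of $G^0$ to the cubes are independent. By (4.11), $G^0$ stays in the band on all of them with probability $e^{-\mu(\bigcup Q)}+o(1)$.

Take a maximal $h$-separated subset of $\mathcal M\setminus\bigcup Q$. The cubes with $p=1$ centred at its points cover this set. The balls of radius $h/2$ with the same centres are disjoint and avoid $\bigcup Q^-$. By (4.11), the probability of leaving the band on this set is at most $C\delta+o(1)$. Letting $\delta\to0$ ends the proof. ∎

**Proof of Theorem 3.2.** Taylor's formula in normal coordinates gives, uniformly in $x$,

$$\mathbb E\widehat f_{\mathbf n}(x)-f(x)=\int K(\|u\|)\big(f(\exp_x(hu))-f(x)\big)du=m_Kh^2\Delta f(x)+o(h^2). \tag{4.12}$$

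The remainder is $O(h^3)$ if $f$ is $C^3$. Recall that $\widehat f_{\mathbf n}-\mathbb E\widehat f_{\mathbf n}=S/\sigma$.

(i) Fix $\epsilon>0$ and put $u(x)=\sqrt{2d\ell R_K(f(x)+\epsilon)}$. For small $h$ we have $\operatorname{Var}G\le R_K(f+\epsilon/2)$. Applying (F3) on each of $O(1/v)$ coordinate cubes shows that $|G|\le u-1$ on $\mathcal M$ with probability tending to one.

Take one point $x$ in each tile, both signs, and $\gamma_x=2d\ell/u(x)$. Then $\mathbb Ee^{\gamma_x(G_x-u(x))}\le v$, so Lemma 4.4 applies. Together with Lemma 4.3, it shows that $|S|\le u+1$ on $\mathcal M$ with probability tending to one. Write $\Psi^*$ for the maximum in (3.2). Since $\epsilon$ is arbitrary,
$$\sup|\widehat f_{\mathbf n}-f|\le\Psi^*+o_p(h^2+\sqrt\ell/\sigma).$$

For the reverse inequality we may assume, along a subsequence, that maximizers in (3.2) converge to a point $x_0$. If $f(x_0)=0$, the inequality follows from (4.12) and $S(x_0)=O_p(1)$.

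If $f(x_0)>0$, take a small closed ball $B$ around $x_0$ on which $f>0$. It contains at least $c/v$ points more than $2h$ apart. By (F4), for either sign,
$$\sup_B(\pm G)>(1-\epsilon)\sqrt{2d\ell R_K\min_Bf}$$
with probability tending to one. Theorem 3.1 transfers this to $S$. Choose the sign of $\Delta f(x_0)$, and then let $\epsilon$ and the radius of $B$ tend to zero.

We have shown that $\sup|\widehat f_{\mathbf n}-f|=\Psi^*+o_p(h^2+\sqrt\ell/\sigma)$. If $\Delta f\not\equiv0$, then $\Psi^*\asymp h^2+\sqrt\ell/\sigma$. Otherwise $f$ is constant, the bias is zero, and $h^2$ disappears from the remainder. In both cases (3.2) follows.

(ii) By Theorem 3.1 we may replace $S$ by $G$, uniformly in $t$. Put
$$\widetilde G=\frac{G+\sigma(\mathbb E\widehat f_{\mathbf n}-f-m_Kh^2\Delta f)}{\sqrt{R_Kf}},\qquad u_\pm=\frac{\sigma(t\mp m_Kh^2\Delta f)}{\sqrt{R_Kf}}.$$
The event in (3.3) becomes $\{-u_-\le\widetilde G\le u_+\}$. Since $\sigma h^2=O(\sqrt\ell)$, (4.12) gives $\sup|\widetilde G-G^0|=o_p(\ell^{-1/2})$.

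For any sequence $t\le C\sqrt\ell/\sigma$, the functions $u_\pm$ have Lipschitz constants $O(\sqrt\ell)$, and Lemma 4.5 gives (3.3). If $C$ is large, both sides tend to one at $t=C\sqrt\ell/\sigma$. Monotonicity covers all larger $t$. ∎

**Proof of Corollary 3.1.** Apply Theorem 3.1 and then Lemma 4.5, with $\widetilde G=G/\sqrt{R_Kf}$ and $u_\pm$ equal to the stated constant threshold. For this choice, $\mu(\mathcal M)\to2e^{-z}$. ∎

**Proof of Theorem 3.3.** Choose $r_0\in(0,1)$ with $K(r_0)>0$. Take cells of diameter at most $ch$ with $c$ small. For each cell $V$, let $x_V$ be a point at distance $r_0h$ from some point of $V$. Then $y(x_V,\cdot)\ge\kappa_0$ on $V$, for a constant $\kappa_0>0$.

Pass to a subsequence, indexed by $m$, along which $\varepsilon_{\mathbf n}$ is bounded below. Put
$$r_m=\Big\lceil\big((B+2)\sigma_m\sqrt{\ell_m}/\kappa_0\big)^{1/N}\Big\rceil,\qquad L_m=r_m^N,\qquad p_m=L_m/n_m.$$
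The lower bound on $\varepsilon_{\mathbf n}$ gives $p_m\le CL_m^{-a}$. Also $p_m/v_m\le C\sqrt{\ell_m}/\sigma_m\to0$. After thinning the subsequence, we may assume that
$$L_{m+1}\ge2L_m,\qquad\sum_mp_m/v_m<\infty,\qquad n_m\sum_{m'>m}p_{m'}\to0.$$

*Construction.* For every level $m$, declare each lattice cube of side $r_m$ active with probability $1/n_m$. Mark it with a cell of scale $h_m$, chosen with probability proportional to volume. All these choices are independent.

Since $\sum p_m<\infty$, each site lies almost surely in finitely many active cubes. It selects the one of highest level, with ties broken by the lexicographic order of the corners. Using independent randomness at each site, draw $X_{\mathbf i}$ uniformly in the mark of the selected cube, or uniformly on $\mathcal M$ if there is none. The field is stationary and its marginal is uniform.

*Assumption H3.* Condition on the set of active cubes. Two distinct sites are then independent and uniform unless they select the same cube. If they select the same cube of level $m$, their joint density is at most $C/v_m$. So every pair density is at most $C+C\sum_mp_m/v_m$.

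*Assumption H1.* Let $\operatorname{dist}(E,E')=t$. Rebuild the variables on $E$ using only the cubes of diameter less than $t$. No such cube meets both sets, so the rebuilt variables are independent of the field on $E'$. They differ from the original variables with probability at most
$$|E|\sum_{m:\,L_m\ge ct^N}p_m\le C|E|t^{-\theta}.$$
The mixing coefficient is at most twice this probability. Exchanging $E$ and $E'$ gives H1.

*The error.* Let $\Omega_m$ be the event that exactly one active cube of level $m$ meets $\mathcal I_{\mathbf n_m}$, that this cube lies inside $\mathcal I_{\mathbf n_m}$, and that no active cube of higher level meets $\mathcal I_{\mathbf n_m}$. Since $r_m=o(n_m^{1/N})$, we have $\mathbb P(\Omega_m)\to1/e$.

On $\Omega_m$, let $V$ be the mark of that cube. Define $X'$ by independently redrawing this mark and the variables in the cube, and let $X'=X$ off $\Omega_m$. Then $X'$ has the law of $X$ and, given $\Omega_m$, is independent of $V$. Let $S'$ be the process $S$ built from $X'$. By (4.2) and Chebyshev's inequality,
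$$\mathbb P\big(\Omega_m,\ |S'(x_V)|>\sqrt{\ell_m}\big)\le C/\ell_m.$$

The new mark meets the ball of radius $h_m$ around $x_V$ with probability $O(v_m)$. On $\Omega_m$, outside these two exceptional events,
$$S(x_V)\ge\kappa_0L_m/\sigma_m-\sqrt{\ell_m}>B\sqrt{\ell_m}.$$
Since $f$ is constant, $\mathbb E\widehat f_{\mathbf n}=f$, and the stated lower bound follows.

Finally, (F3) gives $\sup|G|\le C\sqrt\ell$ with probability tending to one, with $C$ independent of $B$. This proves the last assertion. ∎
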